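\documentclass{amsart}
\usepackage[margin=28truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title[A two-tangent proof for the unified Euler--Lagrange system]
{A two-tangent proof of the Lyapunov theorem for the unified Euler--Lagrange system of accelerated gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the Lyapunov theorem of Toyoda, Nishioka, and Tanaka for continuous-time accelerated gradient methods.
The existing proof treats the damping and the gradient of the objective separately and then matches the terms that they produce.
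Here the two are combined into the gradient of one model of the objective.
The Euler--Lagrange system becomes the ordinary mirror flow of that model followed by averaging, and the theorem follows by adding two tangent formulas for the model.
No hypothesis is added, and the convergence rates and integral estimates keep their constants.
The relaxed theorem for a symmetric Bregman divergence takes one more tangent formula.
\end{abstract}

\maketitle

\section{Introduction}
Accelerated gradient methods \cite{Ne18} are often studied through ordinary differential equations (ODEs) with time-dependent damping \cite{Su16}.
Such ODEs were derived from Lagrangians built on a Bregman divergence, first for convex objectives \cite{Wi16}, then for uniformly convex ones \cite{Wi21}, and then for both at once \cite{Ki23}.
Toyoda, Nishioka, and Tanaka \cite{To24} gave a Lagrangian that contains these three.
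Their main theorem \cite[Theorem~2]{To24} states that four inequalities among the parameters make an explicit Lyapunov function nonincreasing.
A companion result \cite[Theorem~4]{To24} relaxes the inequalities when the divergence is symmetric.

The proof in \cite{To24} follows those in \cite{Wi21,Ki23}.
The damping term is expanded into three divergences by the three-point identity.
The terms involving the objective $f$ are collected from three places to form a fourth divergence.
Uniform convexity then offsets this divergence against one of the first three.

This expansion and regrouping can be avoided.
The damping and gradient terms together are the gradient, at the auxiliary state $z$, of a single function $m$ that touches $f$ at the current point $x$.
The derivatives of the two parts of the Lyapunov function are then the increments of the tangents of $m$ from $x$ to $z$ and from $z$ to the minimizer $x^*$.
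If $m$ is convex and lies below $f$, they telescope:
\[
\nabla m(x)^\top(z-x)+\nabla m(z)^\top(x^*-z)\le m(x^*)-m(x)\le f(x^*)-f(x).
\]
The paper draws three consequences from this observation.
\begin{enumerate}
\item The Euler--Lagrange equation is obtained directly as an averaged mirror flow of $m$ (Theorem~\ref{thm:EL}).
\item The main theorem and its estimates follow from the two tangents (Theorems~\ref{thm:main} and~\ref{thm:bounds}). Two of the four parameter conditions make $m$ a convex minorant of $f$. The other two keep the weights in the Lyapunov function from growing too fast.
\item The symmetric case follows by using the first tangent formula once more (Theorem~\ref{thm:sym}).
\end{enumerate}

Theorems~\ref{thm:EL}--\ref{thm:sym} are the theorems with the same numbers in \cite{To24}, and Table~\ref{tab:steps} compares the proofs.
Lower models and averaging are established ideas, credited in Subsection~\ref{sec:comparison}.
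The application to smoothing in \cite{To24} is not revisited.

\begin{table}[htbp]
\centering
\caption{Steps of the two proofs.}\label{tab:steps}
\footnotesize
\begin{tabular}{lll}
\hline
Step & Proof in \cite{To24} & This paper\\\hline
Euler--Lagrange equation & Hessian terms computed and cancelled & A total derivative removed\\
Damping term & Expanded into three divergences & Absorbed in $m$\\
Terms containing $f$ & Regrouped into a divergence of $f$ & Absorbed in $m$\\
Combination & Coefficients of divergences matched & Two lines added\\\hline
\end{tabular}
\end{table}

\section{Preliminaries and Notations}
\begin{itemize}
\item Time ranges over $I=[t_0,T]$ or $I=[t_0,+\infty)$. The argument $t$ is usually omitted, and derivatives at endpoints are one-sided.
\item For a differentiable $g:\R^n\to\R$, the Bregman divergence $\D_g$ is defined as the error in the \emph{tangent formula}
\begin{equation}\label{eq:tangent}
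\nabla g(u)^\top(v-u)=g(v)-g(u)-\D_g(v,u).
\end{equation}
It is linear in $g$, vanishes for affine $g$, and is nonnegative for convex $g$.
\item Let $h$ be twice differentiable, $z(t)$ a differentiable curve, and $u$ a fixed point. When $\D_h(u,z)$ is differentiated, the terms $\pm\nabla h(z)^\top\dot z$ cancel and leave
\begin{equation}\label{eq:chain}
\ddt\D_h(u,z)=-\Bigl[\ddt\nabla h(z)\Bigr]^\top(u-z).
\end{equation}
\item The Euler--Lagrange equation of $\mathcal L(x,v,t)$ is $\ddt\nabla_v\mathcal L=\nabla_x\mathcal L$, evaluated at $(x(t),\dot x(t),t)$ for a twice-differentiable curve $x$.
\end{itemize}

\section{Results for a General Bregman Divergence}
The problem is to minimize $f$ over $\R^n$. The setting of \cite{To24}, recalled below, is in force in all that follows.

\begin{assumption}\label{as:basic}
\mbox{}
\begin{itemize}
\item The function $h:\R^n\to\R$ is strongly convex and has a second derivative everywhere.
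\item The function $f$ is differentiable, has a minimizer $x^*$, and satisfies $\D_f\ge\sigma\D_h$ for some $\sigma\ge0$.
\item The parameters $\alpha,\delta,\eta,\nu:I\to\R$ are differentiable.
\end{itemize}
\end{assumption}

\subsection{Lagrangian and Model}
The Lagrangian of \cite{To24} is
\begin{equation}\label{eq:L}
\mathcal L(x,v,t)=\e^{\delta}\bigl(\e^{\eta}\D_h(x+\e^{-\alpha}v,x)-f(x)\bigr).
\end{equation}
Put
\[
\kappa=\dot\delta+\dot\eta-\dot\alpha-\e^{\alpha},\qquad s=\e^{\eta-\alpha}\kappa.
\]
At each time, define the \emph{model} of $f$ at the current point $x=x(t)$ by
\begin{equation}\label{eq:model}
m(u)=f(x)+\nabla f(x)^\top(u-x)+s\,\D_h(u,x).
\end{equation}
The model depends on $t$ but is never differentiated in $t$.
Its gradient is $\nabla m(u)=\nabla f(x)+s[\nabla h(u)-\nabla h(x)]$.
Since $m-sh$ is affine and $f-m=\D_f(\cdot,x)-s\D_h(\cdot,x)$, it satisfies
\begin{equation}\label{eq:properties}
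m(x)=f(x),\quad \nabla m(x)=\nabla f(x),\quad \D_m=s\D_h,\quad m\le f-(\sigma-s)\D_h(\cdot,x).
\end{equation}

\begin{theorem}\label{thm:EL}
With $z=x+\e^{-\alpha}\dot x$, the Euler--Lagrange equation of \eqref{eq:L} is equivalent to
\begin{equation}\label{eq:state}
\dot x=\e^{\alpha}(z-x),\qquad \e^{\eta}\ddt\nabla h(z)=-\e^{\alpha}\nabla m(z).
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho=\e^{\delta+\eta-\alpha}$, so that $\dot\rho=\e^{\delta}(s+\e^{\eta})$.
Adding the total derivative $\ddt[\rho h(x)]=\dot\rho h(x)+\rho\nabla h(x)^\top v$ to $\mathcal L$ does not change the Euler--Lagrange equation.
The sum is $\e^{\delta}[\e^{\eta}h(x+\e^{-\alpha}v)+sh(x)-f(x)]$, whose equation is
\[
\ddt[\rho\nabla h(z)]=\e^{\delta}[\e^{\eta}\nabla h(z)+s\nabla h(x)-\nabla f(x)]=\dot\rho\nabla h(z)-\e^{\delta}\nabla m(z).
\]
This is the second equation of \eqref{eq:state}. The first is the definition of $z$.
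\end{proof}

Thus $z$ follows the mirror flow of $m$, and $x$ is a running average of $z$.
Written out, the second equation is the state equation of \cite{To24},
\[
\nabla^2h(z)\dot z=-\kappa[\nabla h(z)-\nabla h(x)]-\e^{\alpha-\eta}\nabla f(x).
\]
Its second-order form results from substituting $\e^{\alpha}\dot z=\ddot x+(\e^{\alpha}-\dot\alpha)\dot x$.
From now on, $(x,z)$ is any solution of \eqref{eq:state} on $I$.

\subsection{Lyapunov Function}
In terms of $\kappa$ and $s$, the four inequalities of \cite[Assumption~2]{To24} read as follows.

\begin{assumption}\label{as:general}
On $I$,
\[
\dot\nu\le\e^{\alpha},\qquad \dot\nu+\dot\eta\le\kappa,\qquad 0\le s\le\sigma.
\]
\end{assumption}

By \eqref{eq:properties}, the last pair makes $m$ convex and places it below $f$. The main theorem can now be proved.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:basic} and~\ref{as:general}, the function
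\[
V=\e^{\nu}\bigl(\e^{\eta}\D_h(x^*,z)+f(x)-f(x^*)\bigr)
\]
satisfies $\dot V\le0$ on $I$.
\end{theorem}

\begin{proof}
By \eqref{eq:state}, \eqref{eq:chain}, and the tangent formula for $m$ at $x$ and at $z$,
\begin{alignat}{2}
\ddt f(x)&=\e^{\alpha}\nabla m(x)^\top(z-x)&&=\e^{\alpha}\bigl[m(z)-m(x)-s\D_h(z,x)\bigr],\label{eq:first}\\
\e^{\eta}\ddt\D_h(x^*,z)&=\e^{\alpha}\nabla m(z)^\top(x^*-z)&&=\e^{\alpha}\bigl[m(x^*)-m(z)-s\D_h(x^*,z)\bigr].\label{eq:second}
\end{alignat}
Add the two lines. The value $m(z)$ cancels, and \eqref{eq:properties} compares $m(x)$ and $m(x^*)$ with $f(x)$ and $f(x^*)$.
Including the derivatives of the weights $\e^{\nu}$ and $\e^{\nu+\eta}$, and using $\e^{\alpha}s=\e^{\eta}\kappa$, gives
\begin{equation}\label{eq:Vdot}
\begin{split}
\e^{-\nu}\dot V\le{}&(\dot\nu-\e^{\alpha})[f(x)-f(x^*)]+(\dot\nu+\dot\eta-\kappa)\,\e^{\eta}\D_h(x^*,z)\\
&-\e^{\alpha}\bigl[(\sigma-s)\D_h(x^*,x)+s\D_h(z,x)\bigr].
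\end{split}
\end{equation}
By Assumption~\ref{as:general}, every term on the right is nonpositive.
\end{proof}

Assumption~\ref{as:general} was used only in the last sentence. Hence, whenever $\dot\nu\le\e^{\alpha}$, inequality \eqref{eq:Vdot} yields
\begin{equation}\label{eq:dissipation}
\dot V\le-\e^{\nu+\eta}\bigl[c_1\D_h(x^*,z)+c_2\D_h(x^*,x)+c_3\D_h(z,x)\bigr],
\end{equation}
where
\[
c_1=\kappa-\dot\nu-\dot\eta,\qquad c_2=\sigma\e^{\alpha-\eta}-\kappa,\qquad c_3=\kappa.
\]
This gives the two rates and the three integral estimates of \cite[Theorem~3]{To24}.

\begin{theorem}\label{thm:bounds}
Under Assumptions~\ref{as:basic} and~\ref{as:general}, $c_1,c_2,c_3\ge0$, and at every $t\in I$,
\begin{gather*}
f(x)-f(x^*)\le\e^{-\nu}V(t_0),\qquad \e^{\eta}\D_h(x^*,z)\le\e^{-\nu}V(t_0),\\
\int_{t_0}^{t}\e^{\nu+\eta}\bigl[c_1\D_h(x^*,z)+c_2\D_h(x^*,x)+c_3\D_h(z,x)\bigr]\,\mathrm d\tau\le V(t_0).
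\end{gather*}
If $I=[t_0,+\infty)$, the integral may be taken up to $+\infty$.
\end{theorem}

\begin{proof}
The signs of the $c_i$ restate the last three inequalities of Assumption~\ref{as:general}.
Both parts of $V$ are nonnegative and $V(t)\le V(t_0)$, which gives the rates.
Since $V$ is nonincreasing, $\int_{t_0}^t(-\dot V)\,\mathrm d\tau\le V(t_0)-V(t)\le V(t_0)$, so \eqref{eq:dissipation} gives the integral estimate.
Monotone convergence extends it to $+\infty$.
\end{proof}

\begin{remark}\label{rem:models}
The monotonicity of $V$ does not depend on the particular form \eqref{eq:model}.
Let $s\ge0$, and let $m$ in \eqref{eq:state} be any differentiable function, depending on $t$, with
\[
m(x)=f(x),\qquad\nabla m(x)=\nabla f(x),\qquad \D_m\ge s\D_h,\qquad m(x^*)\le f(x^*).
\]
The last equalities in \eqref{eq:first} and \eqref{eq:second} become inequalities ``$\le$''.
Their sum again gives $\dot V\le0$, provided that $\dot\nu\le\e^{\alpha}$ and $\dot\nu+\dot\eta\le s\,\e^{\alpha-\eta}$.
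One such choice is $m=f$ with $s=\sigma$.
\end{remark}

\subsection{Comparison with Existing Proofs}\label{sec:comparison}
The Lagrangian, the Lyapunov functions, the parameter conditions, and the estimate \eqref{eq:dissipation} are due to \cite{To24}.
No new identity for divergences is claimed either: the three-point identity is the case $g=\D_h(\cdot,x)$ of the definition \eqref{eq:tangent}.
The simplification comes from the form \eqref{eq:state}, which lets the definition be applied to the damping and the gradient together.
The proofs in \cite{Wi21,Ki23,To24} work with the explicit expression of the damping term, and Remark~\ref{rem:models} shows that this expression is not needed.

Two recent papers have short proofs of narrower statements.
He and Fang \cite[Theorem~2.2]{He26} treat the Euclidean case with $\eta=2\alpha$ and $s=\sigma$ by expanding squares.
Chen, Luo, Wei, Xu, and Yao \cite[Lemma~4.1]{Ch26} treat an autonomous system with $s=\sigma>0$.
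They split $f$ into $f-\sigma h$ and $\sigma h$ and evaluate the two gradients at $x$ and $z$, respectively, which is close to \eqref{eq:state}.
Their Lyapunov function, however, has $\D_{f-\sigma h}(x,x^*)$ in place of $f(x)-f(x^*)$, so their lemma is a different statement from Theorem~\ref{thm:main} even in that case.

The ingredients of the present proof come from the following sources.
\begin{itemize}
\item Lower models such as \eqref{eq:model} are the building blocks of Nesterov's estimate sequences \cite{Ne18}. The continuous-time versions \cite{Di19,Wi21} accumulate the models along the past trajectory. Only the current model is used here.
\item In discrete time, a proximal step on a lower model followed by averaging is a familiar description of acceleration; see \cite{Ts08} and \cite[Sections~4.3 and~5]{Ah20}. System \eqref{eq:state} is a continuous-time counterpart.
\item Line \eqref{eq:second} is the classical computation for mirror descent \cite{Ne83}, and the reading of $x$ as an average of $z$ appears in \cite{Kr15}.
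\item Attouch, Bo\c{t}, and Nguyen \cite{At22} obtain fast rates by averaging the rescaled gradient flow of $f$ itself. This is the Euclidean case of $m=f$ in Remark~\ref{rem:models}. Their ODE evaluates $\nabla f$ at $z$ rather than at $x$. Replacing $f$ by the model \eqref{eq:model} brings the Euler--Lagrange system within reach of the same idea.
\end{itemize}

\section{Case of a Symmetric Divergence}
For a symmetric divergence, \cite{To24} adds a multiple of $\D_h(x,x^*)$ to $V$, extending a device of \cite{At19}.
This allows $s$ to leave $[0,\sigma]$.
Let $\pi:I\to\R$ be one more differentiable parameter, and put
\[
\tilde c_1=c_1-\e^{\pi+\alpha},\qquad
\tilde c_2=c_2+\e^{\pi+\alpha}-(\dot\nu+\dot\eta+\dot\pi)\e^{\pi},\qquad
\tilde c_3=c_3+\e^{\pi+\alpha}.
\]
In this notation, \cite[Assumption~4]{To24} is the following.

\begin{assumption}\label{as:sym}
For all $u,v\in\R^n$, $\D_h(u,v)=\D_h(v,u)$. On $I$, $\dot\nu\le\e^{\alpha}$ and $\tilde c_1,\tilde c_2,\tilde c_3\ge0$.
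\end{assumption}

\begin{theorem}\label{thm:sym}
Under Assumptions~\ref{as:basic} and~\ref{as:sym}, the function $\widetilde V=V+\e^{\nu+\eta+\pi}\D_h(x,x^*)$ has a nonpositive derivative on $I$.
The estimates of Theorem~\ref{thm:bounds} hold with $\widetilde V$ and $\tilde c_i$ in place of $V$ and $c_i$.
\end{theorem}

\begin{proof}
The function $g=\D_h(\cdot,x^*)$ differs from $h$ by an affine function, and it equals $\D_h(x^*,\cdot)$ by symmetry.
As in \eqref{eq:first}, its tangent formula at $x$ gives
\[
\ddt g(x)=\e^{\alpha}\nabla g(x)^\top(z-x)=\e^{\alpha}\bigl[\D_h(x^*,z)-\D_h(x^*,x)-\D_h(z,x)\bigr].
\]
Adding $\ddt[\e^{\nu+\eta+\pi}g(x)]$ to \eqref{eq:dissipation} therefore yields
\[
\ddt\widetilde V\le-\e^{\nu+\eta}\bigl[\tilde c_1\D_h(x^*,z)+\tilde c_2\D_h(x^*,x)+\tilde c_3\D_h(z,x)\bigr]\le0.
\]
Since $\widetilde V\ge V\ge0$, the estimates follow as in Theorem~\ref{thm:bounds}.
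\end{proof}

\subsection{Case of the Euclidean Norm}
Let $h=\frac12\|\cdot\|_2^2$ and $\eta=2\alpha$.
Then \eqref{eq:state} becomes $\ddot x+\dot\delta\dot x+\nabla f(x)=0$, and $\e^{\eta}\D_h(z,x)=\frac12\|\dot x\|_2^2$.
Under Assumption~\ref{as:sym}, the term with $\tilde c_3$ gives the velocity estimate of \cite[Theorem~5]{To24},
\[
\int_I\e^{\nu}\bigl(\dot\delta+\dot\alpha-\e^{\alpha}+\e^{\pi+\alpha}\bigr)\tfrac12\|\dot x\|_2^2\,\mathrm dt\le\widetilde V(t_0).
\]

\subsection{Case of the Damping Coefficient $C/t$}
This example shows that values of $s$ outside $[0,\sigma]$ do occur.
In the Euclidean setting above, let $\sigma=0$, $t_0>0$, and $\dot\delta=C/t$ with $C>0$.
The parameters chosen in \cite{To24} are
\[
\e^{\alpha}=\frac{2C}{3t},\qquad \dot\nu=\frac{\min\{2C/3,\,2\}}{t},\qquad \e^{\pi}=\frac{|C-3|}{2C}.
\]
Then $\kappa=(C-3)/(3t)$, so $s$ has the sign of $C-3$.
Moreover $\dot\nu\le\e^{\alpha}$, $\e^{\pi+\alpha}=|\kappa|$, and $\dot\nu+\dot\eta=\kappa-|\kappa|$. Hence
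\[
\tilde c_1=0,\qquad \tilde c_2=(|\kappa|-\kappa)(1+\e^{\pi})\ge0,\qquad \tilde c_3=\kappa+|\kappa|\ge0.
\]
Theorem~\ref{thm:sym} applies for $C\ne3$. For $C=3$ the term with $\pi$ is absent and Theorem~\ref{thm:bounds} applies.
This recovers the known rate $f(x(t))-f(x^*)=\mathcal O(t^{-\min\{2C/3,\,2\}})$ of \cite{Su16,At19}.

\section{Concluding Remarks}
The unified Euler--Lagrange system is the averaged mirror flow of a model that touches the objective at the current point.
In this form, its Lyapunov theorem is the sum of the two tangent formulas \eqref{eq:first} and \eqref{eq:second}.
The rates and integral estimates are read from the same sum, and the symmetric case adds one further tangent.

\end{document}
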